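# Boosting a Weak Reinforcement Learner Needs Coverability Only Where the Random Policy Goes

Claude

*Autonomous unpublished manuscript*

## Abstract

Do and Sorrell [7] proved boosting guarantees for reinforcement learning that depend on the coverability of the MDP. They asked whether such a condition is necessary, and which other weak learners can be boosted. We answer both questions for a weak learner that does its own exploration. Given any reward function, it recovers an $\alpha$ fraction of its class's best advantage over the uniformly random policy, up to a small additive slack.

We count the calls needed to come within $\varepsilon$ of the best policy in that class. The MDP is finite and episodic with known dynamics, and the resources used may not grow with the number of independent contexts. For every MDP, the answer is the coverability of a set holding most of the *random policy's* mass, up to a rescaling of the accuracy and a factor polynomial in the horizon $H$, $1/\alpha$ and $1/\varepsilon$. The rest of the state space does not matter. Over MDPs with ordinary coverability $C$, the worst case is $\Theta(CH^2/(\alpha\varepsilon)^2)$ calls, for $\alpha\le 1/2$, small $\varepsilon/H$ and $H\ge 2\log_2 C$.

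## 1 Introduction

Many reinforcement learning heuristics reliably beat random behavior without coming close to optimal. Boosting asks whether such a heuristic can be run repeatedly, on modified rewards, and its outputs combined into a good policy. In supervised learning this works for every data distribution [9]. In reinforcement learning, the known guarantees place conditions on the dynamics.

Brukhim, Hazan and Singh [5] boost a weak *supervised* learner when every boosted policy covers the optimal one. Do and Sorrell [7] add exploration bonuses and replace that assumption by coverability, a property of the dynamics alone. Both guarantees also carry a policy completeness error. Do and Sorrell close by asking whether a coverability condition is necessary, and by proposing the study of other weak learners.

The two questions belong together. A supervised learner sees only the states that the booster brings to it. The booster must therefore do all the exploring, and a condition needed for exploration cannot be told apart from one needed for boosting.

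In this work, we separate the two by letting the weak learner be a reinforcement learning algorithm. It receives a reward function and returns a whole policy, with the same multiplicative guarantee as in [5, 7]. Such a learner can open a combination lock unaided, so one might expect coverability to become irrelevant. We show that it becomes irrelevant on the hard-to-reach part of the MDP and remains necessary on the part that the random policy visits.

### 1.1 Our Results

Our results concern finite episodic MDPs with known dynamics. Lower bounds are proved on many independent copies of an MDP, an operation that does not increase the parameter $C_\delta$ below.

1. **A characterization for every MDP (Theorem 3.2).** We define the *baseline coverability* $C_\delta$. It is approximate coverability after discarding a $\delta$ fraction of the random policy's mass. For small positive slack, the number $T^*$ of calls needed to compete with the learner's class satisfies
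$$C_{200\varepsilon/(1-\alpha)}\ \le\ T^*\ \le\ \lceil C_\delta/\delta^2\rceil,\qquad \delta=\frac{\alpha\varepsilon}{9H^2}.$$
The upper bound uses only additive bonuses and needs no policy completeness. The lower bound allows arbitrary transformations of the reward. Here the learner always starts from the initial distribution.

2. **The optimal rate under $L_\infty$-coverability (Theorem 3.3).** For $\alpha\le 1/2$, $H\ge2\log_2C$ and small slack, the best worst-case error after $T$ calls is $\Theta(H\min\{1,\sqrt{C/T}/\alpha\})$. The lower bound also lets the booster change the start distribution by rolling in. It therefore covers the kind of supervised calls made in [7].

3. **No amplification on a tree (Theorem 3.4).** Suppose the learner competes with *all* policies, with slack $\tau$, and the booster may reweight and shift the rewards. On a tree of coverability $C$ with optimal value 1, one call guarantees value $\alpha-\tau$, while $\tau^2C/1000$ calls cannot guarantee more than $\alpha+\tau$.

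Our upper bounds use a different oracle from [7], so they do not replace its theorems. Together with the lower bounds, they show how far the coverability assumption can be weakened once exploration is handed to the weak learner.

### 1.2 Paper organization

Section 2 defines the model, Section 3 states the results, and Section 4 lists what remains open. Appendix A collects notation and Appendix B discusses earlier work. Appendix C builds the hard instances used in the first two lower bounds. Appendices D, E and F prove the three theorems, using the lemmas of Appendix G.

## 2 Preliminaries

**Markov Decision Process.** The dynamics $\mathcal M$ consist of disjoint finite layers $\mathcal X_1,\dots,\mathcal X_H$, a finite action set with $|\mathcal A|\ge2$, an initial distribution $P_0$, and a transition kernel $P$. Let $Z_h=\mathcal X_h\times\mathcal A$ and $Z=\bigcup_hZ_h$. Policies are Markov and may be randomized. The occupancy $d^\pi(z)$ is the probability that $\pi$ visits $z$. The value of $\pi$ under a reward table $f\in[0,1]^Z$ is $V_f^\pi=\langle f,d^\pi\rangle\in[0,H]$.

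We use the standard description of the set $\mathcal K$ of occupancies [15]. It consists of the nonnegative solutions of the flow equations
$$\sum_ad(x,a)=P_0(x)\quad(x\in\mathcal X_1),\qquad \sum_ad(x,a)=\sum_{z\in Z_h}d(z)P(x\mid z)\quad(x\in\mathcal X_{h+1}).\tag{1}$$
It is the convex hull of the occupancies of deterministic policies. Each $d\in\mathcal K$ is realized by the policy $\pi(a\mid x)\propto d(x,a)$, taken to be uniform where all the weights vanish. We write $u$ for the occupancy of the uniformly random policy $\pi_{\mathsf{Rand}}$.

**Coverability.** The $L_\infty$-coverability $C_0$ is the least $C$ such that each layer has a distribution $\mu_h$ with $d^\pi\le C\mu_h$ on $Z_h$ for all $\pi$ [16]. It is at most $|\mathcal A|C_{\mathsf{push}}$, where $C_{\mathsf{push}}$ is the pushforward coverability used in [2, 7].

**Contexts.** Boosting guarantees are meant to be independent of the number of states. To express this for a fixed $\mathcal M$, let $\mathcal M^N$ consist of $N$ disjoint copies of $\mathcal M$. One copy is chosen uniformly at the start of each episode. Rewards and policies may differ between copies, and values are averages over the copies.

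### 2.1 Boosting Framework

**Definition 2.1 (Weak reinforcement learner).** Let $\alpha\in(0,1)$ and $\tau>0$. A weak reinforcement learner for a class $\Pi$, with edge $\alpha$ and slack $\tau$, is a procedure that answers every call specifying a reward table $f\in[0,1]^Z$ with a policy $\pi\in\Pi$ such that
$$V_f^\pi\ \ge\ \alpha\sup_{\pi'\in\Pi}V_f^{\pi'}+(1-\alpha)V_f^{\pi_{\mathsf{Rand}}}-\tau.\tag{2}$$

This is the inequality of [7, Definition 2.2], applied to whole episodes.

**Definition 2.2 (Booster).** An *instance* consists of a true reward $r\in[0,1]^Z$, a class $\Pi$, and a weak reinforcement learner for $\Pi$. A booster knows the dynamics, $\alpha$ and $\tau$, but not the instance. It may be randomized and adaptive, and it has two operations.

- A *call* submits a map $F:[0,1]^Z\to[0,1]^Z$ and receives the learner's answer for $f=F(r)$.
- A *probe* reads $r(z)$ at a chosen pair $z$. An episode can be simulated with $H$ probes.

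The booster outputs any policy $\hat\pi$. Its *error* is $\sup_{\pi\in\Pi}V_r^\pi-V_r^{\hat\pi}$.

Two variants appear below. An *affine call* has $f(z)=g(z)+w(z)r(z)$, where the booster chooses tables $g$ and $w$ with $g,g+w\in[0,1]^Z$. A *roll-in call* specifies a layer $h$ and a roll-in policy in addition to $F$. The values in (2) then refer to episodes started from that policy's state distribution at layer $h$. If $f$ vanishes outside layer $h$, a roll-in call is the population form of a weak supervised learning call on that distribution.

**Definition 2.3 (Call complexity).** $T^*(\mathcal M,\alpha,\tau,\varepsilon)$ is the least $T\ge1$ for which some finite $E$ has the following property. For every $N$, there is a booster for $\mathcal M^N$ that uses $T$ calls without roll-ins and $E$ probes, and that on every instance has error at most $\varepsilon$ with probability at least $1/2$.

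## 3 Main results

The following relaxation of coverability governs $T^*$.

**Definition 3.1 (Baseline coverability).** For $\delta\ge0$, let $C_\delta(\mathcal M)$ be the least $C\ge1$ such that every layer has a set $R_h\subseteq Z_h$ and a distribution $\mu_h$ on $Z_h$ with
$$u(Z_h\setminus R_h)\le\delta\qquad\text{and}\qquad\max_\pi\sum_{z\in R_h}\big(d^\pi(z)-C\mu_h(z)\big)_+\le\delta.\tag{3}$$

Since $u$ is positive on every reachable pair, $\delta=0$ recovers $L_\infty$-coverability. For $\delta>0$, nothing is required outside $R_h$, even if the optimal policy spends all its time there. Copying $R_h$ and $\mu_h$ shows that $C_\delta(\mathcal M^N)\le C_\delta(\mathcal M)$.

**Motivating example.** Consider a deterministic binary tree of depth $H$, and let $0<\delta<1$. In the last layer, $R_H$ must contain at least $(1-\delta)2^H$ pairs, and each needs $C\mu_H(z)\ge1-\delta$. Hence $C_\delta\ge(1-\delta)^22^H$.

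Now give every state a third action that leads to an absorbing sink. Both $C_0$ and $C_{\mathsf{push}}$ remain at least $2^{H-1}$. However, the random policy is still in the tree at layer $h$ with probability only $(2/3)^{h-1}$.

- If this probability is at most $\delta$, let $R_h$ be the three pairs at the sink.
- Otherwise $2^{h-1}\le\delta^{-2}$, and we take $R_h=Z_h$.

With $\mu_h$ uniform on $R_h$, we get $C_\delta\le6/\delta^2$. By the next theorem, adding this useless action lowers the call complexity from exponential to polynomial in $H$, for fixed $\alpha$ and small fixed $\varepsilon$.

### 3.1 Baseline coverability

Algorithm 1 subtracts the random policy's share from each weak policy's occupancy. The result $e_t$ satisfies (1), but it can have negative entries. The bonus rises wherever they appear.

**Algorithm 1** Boosting with baseline coverability

1. **input:** number of calls $T$, and the set $R=\bigcup_hR_h$ from Definition 3.1.
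2. Set $b_1=0$. The bonus stays zero outside $R$.
3. **for** $t=1,\dots,T$ **do**
   - Call the weak learner on $(r+b_t)/(H+1)$ to obtain $\pi_t$.
   - Set $e_t=\big(d^{\pi_t}-(1-\alpha)u\big)/\alpha$.
   - For $z\in R$, with $0/0=0$, set
$$b_{t+1}(z)=\mathrm{clip}_{[0,H]}\Bigg(b_t(z)-\frac{H\,e_t(z)}{\sqrt{2\sum_{s\le t}e_s(z)^2}}\Bigg).$$
4. **return** $\hat\pi(a\mid x)\propto\big(\sum_te_t(x,a)\big)_+$.

The algorithm uses the dynamics only through $R$ and the occupancies of $\pi_{\mathsf{Rand}},\pi_1,\dots,\pi_T$. This is the same kind of information as in [7, Algorithm 2], with $R$ in place of $\mu$.

**Theorem 3.2.** *Let $\mathcal M$ be any dynamics, $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and $0<\tau\le\alpha\varepsilon/(6H)$. Put $\delta_1=200\varepsilon/(1-\alpha)$ and $\delta_2=\alpha\varepsilon/(9H^2)$. Then*
$$C_{\delta_1}(\mathcal M)\ \le\ T^*(\mathcal M,\alpha,\tau,\varepsilon)\ \le\ \big\lceil C_{\delta_2}(\mathcal M)/\delta_2^2\big\rceil.$$
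*Algorithm 1 attains the upper bound with no probes.*

In particular, fix $\alpha$ and take $\tau=\alpha\varepsilon/(6H)$. A family of MDPs can be boosted with $\mathrm{poly}(H,1/\varepsilon)$ calls **if and only if** it satisfies $C_\delta\le\mathrm{poly}(H,1/\delta)$. By the example, neither $L_\infty$-coverability nor pushforward coverability is necessary for this weak learner.

**Proof sketch.** For the upper bound, the average of the $e_t$ is a signed flow of high value. We can round it to a policy at a cost proportional to its negative mass. Outside $R$, that mass is small because $e_t\ge-u/\alpha$. Inside $R$, the bonuses account for it, with a regret controlled by coverability.

For the lower bound, suppose $C_\delta>T$. A minimax argument gives a distribution over policies, each with a small target set. Together the targets hold an $\Omega(\delta)$ share of the random policy's mass, but each pair is targeted with probability at most $1/T$. We hide a reward bit at each such pair. Each weak policy reveals one biased coin about the bit at each of its targets, which earns it the required edge. A martingale construction ensures that these coins *never* multiply the odds in favor of a bit by more than two. We need this bound to hold surely, because a booster that knows the dynamics could steer toward any rare exceptions.

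### 3.2 $L_\infty$-coverability

Under the coverability assumption of [7, Section 3.1], we can determine the error up to a constant factor.

**Theorem 3.3.** *Let $\alpha\in(0,1)$, $\tau>0$ and $T\ge1$.*

*(a) For any dynamics with $C_0\le C$, there is a booster that makes $T$ calls with additive bonuses, makes no probes, and has error at most*
$$\frac{3H}{\alpha}\sqrt{\frac CT}+\frac{2\tau}{\alpha}.$$

*(b) Let $C\ge2$ be a power of two and $H\ge2\log_2C$. There are two-action dynamics $\mathcal M$ with $C_0=C$ such that the following holds for every $E$ and all large $N$. Every booster for $\mathcal M^N$ with $T$ calls, roll-ins allowed, and $E$ probes has an instance on which, with probability at least $0.9$, its error is at least*
$$\frac{(1-\alpha)H}{80}\min\Big\{1,\frac1\alpha\sqrt{\frac CT}\Big\}.$$

For $C$ and $H$ as in (b), $\alpha\le1/2$, $\varepsilon<H/160$ and $\tau\le\alpha\varepsilon/4$, the worst-case number of calls is therefore
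$$\Theta\!\left(\frac{CH^2}{\alpha^2\varepsilon^2}\right).$$

Part (b) limits any black-box strengthening of [7] that drops the completeness term and competes with the best policy in $\Pi$. It applies even if the booster has both kinds of weak learner and knows every occupancy and weight function exactly.

### 3.3 Complete policy classes

The lower bounds above use small classes that need not contain an optimal policy. Coverability still matters when $\Pi$ contains every policy, so that the completeness error is zero. Here we restrict the booster to affine calls. These include bonuses and reweightings. When $r(z)$ is the mean of a $0/1$ reward, they also include every relabeling of an observed state, action and reward.

**Theorem 3.4.** *Let $\mathcal M$ be the binary tree of depth $H$, so that $C_0=2^H$. Let $\alpha\in(0,1)$, $\tau\in(0,1]$ and $1\le T\le\tau^2C_0/1000$. Fix $E$ and let $N$ be large. For every booster for $\mathcal M^N$ with $T$ affine calls, no roll-ins, and $E$ probes, there is an instance in which $\Pi$ is the class of all policies, the optimal value is $1$, and with probability at least $0.9$,*
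$$V_r^{\hat\pi}\le\alpha+\tau.$$

A single call with $f=r$ already gives value at least $\alpha-\tau$.

## 4 Conclusions

For a weak learner that explores by itself, baseline coverability is necessary and sufficient for boosting with polynomially many calls, in the sense of Definition 2.3. At this polynomial scale, additive bonuses are as powerful as arbitrary reward transformations.

Three questions remain open. Our characterization excludes roll-in calls, for which we have only a worst-case bound, so it does not settle the necessity question MDP by MDP for the supervised learner of [7]. It also concerns arbitrary classes, and complete classes may be boostable in more MDPs. Finally, Algorithm 1 is given $R$ and exact occupancies. We have not analyzed the cost of learning them from episodes.

## References

[1] Y. Abbasi-Yadkori, P. Bartlett, and A. Malek. Linear programming for large-scale Markov decision problems. *ICML*, 2014.

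[2] P. Amortila, D. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.

[3] N. Brukhim, X. Chen, E. Hazan, and S. Moran. Online agnostic boosting via regret minimization. *NeurIPS*, 2020.

[4] N. Brukhim, E. Hazan, S. Moran, I. Mukherjee, and R. Schapire. Multiclass boosting and the cost of weak learning. *NeurIPS*, 2021.

[5] N. Brukhim, E. Hazan, and K. Singh. A boosting approach to reinforcement learning. *NeurIPS*, 2022.

[6] A. da Cunha, M. M. Høgsgaard, and A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.

[7] A. Do and J. Sorrell. Boosting for reinforcement learning in structured MDPs. Preprint, June 2026.

[8] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

[9] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

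[10] E. Hazan and K. Singh. Boosting for online convex optimization. *ICML*, 2021.

[11] A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

[12] G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

[13] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[14] X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. *SODA*, 2024.

[15] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[16] T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A Notation: List of Symbols

| Symbol | Meaning |
|---|---|
| $Z,\ \mathcal K$ | State-action pairs, set of occupancies |
| $u$ | Occupancy of the random policy |
| $C_0,\ C_\delta$ | $L_\infty$-coverability, baseline coverability |
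| $\alpha,\ \tau$ | Edge and slack of the weak learner |
| $T,\ E,\ N$ | Numbers of calls, probes and copies |
| $v_+,\ v_-$ | Positive and negative parts, with $v=v_+-v_-$ |
| $v(S)$ | $\sum_{z\in S}v(z)$ |

## B Related work

The closest works are [5, 7], which give upper bounds for boosting a weak supervised learner. Coverability was introduced in [16] and turned into an exploration objective in [2]. The lower bounds of [11, 12] concern the samples needed for policy learning in an unknown MDP. Ours concern calls to a weak learner, and they hold when the dynamics are known. We know of no earlier result characterizing the dynamics in which boosting is efficient.

In agnostic supervised boosting, $O(1/(\alpha\varepsilon)^2)$ rounds are known to suffice [3, 10]. Recent work on that problem studies sample complexity [6], and [4] studies how the cost of weak learning grows with the number of labels. Our contribution is the dependence on the dynamics.

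Several of our tools are borrowed. Rescaling weak outputs by $1/\alpha$ and penalizing infeasibility follows [10]. Running an online learner at each point follows [3], and we use the step sizes of [8]. Rounding a signed flow through its positive part appears in [1]. Weak learners that answer from a list of random hypotheses go back to Freund's lower bound [9]; see also [14]. Appendix F uses the leave-one-out argument familiar from sample compression [13].

## C Hard instance setup

We first construct coins that are biased in expectation but whose likelihood ratio is bounded on every outcome.

**Lemma C.1.** *Let $p\in[0,1]$ and $\beta\in(0,1]$ satisfy $Tp\beta^2\le2$. There are functions $\psi_t=\psi_t(\zeta_1,\dots,\zeta_t)\in[0,1]$ on $\{-1,0,1\}^t$, for $0\le t\le T$, with $\psi_0=1/3$ and the following properties.*

1. *For every sequence, $\prod_{t=1}^T(1+\beta\psi_{t-1}\zeta_t)\le2$.*
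2. *If, given the past, $\zeta_t$ equals $\pm1$ with probability $p(1\pm\beta\psi_{t-1})/2$ and equals $0$ otherwise, then $(\psi_t)$ is a martingale.*

*Proof.* Let $L_0=1$ and $\kappa_0=1/3$, and define
$$\psi_t=\kappa_t(2-L_t),\qquad L_{t+1}=L_t(1+\beta\psi_t\zeta_{t+1}),\qquad\kappa_{t+1}=\frac{\kappa_t}{1-p\beta^2\kappa_t^2L_t(2-L_t)}.$$
Direct substitution gives
$$2-L_{t+1}=(2-L_t)(1-\beta\kappa_tL_t\zeta_{t+1}).\tag{4}$$

We show by induction that $0<L_t<2$, $\kappa_t>0$ and $\kappa_t^{-2}\ge9-2tp\beta^2$. The last bound is at least $5$, so $\kappa_t<1/2$. Hence $\psi_t$ and $\kappa_tL_t$ both lie in $(0,1)$. The definition of $L_{t+1}$ and (4) then give $0<L_{t+1}<2$.

Since $L_t(2-L_t)\le1$, the denominator of $\kappa_{t+1}$ is positive. The inequality $(1-x)^2\ge1-2x$ gives $\kappa_{t+1}^{-2}\ge\kappa_t^{-2}-2p\beta^2$. This completes the induction. Property 1 follows because the product is $L_T$.

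For property 2, the conditional mean of $\zeta_{t+1}$ is $p\beta\psi_t$, and $\kappa_{t+1}$ is determined by the past. By (4), the conditional mean of $\psi_{t+1}$ is
$$\kappa_{t+1}(2-L_t)\big(1-p\beta^2\kappa_t^2L_t(2-L_t)\big)=\psi_t.\qquad\square$$

The next definition states what the lower bound needs from the dynamics. The policies $\pi_{i,\xi}$ will be the weak learner's answers, and $\rho_{i,\chi}$ will be the policy the booster must match.

**Definition C.2 (Hiding scheme).** A hiding scheme for $\mathcal M$ with bias $\beta\in(0,1]$ consists of a set $Y\subseteq Z$ and a random index $i$ with finitely many values. Each value comes with a set $S_i\subseteq Y$, policies $\pi_{i,\xi}$ for $\xi\in[-1,1]^Y$, and policies $\rho_{i,\chi}$ for $\chi\in[0,1]^Y$. We require:

(a) $\pi_{i,\xi}$ depends on $\xi$ only through its coordinates in $S_i$.

(b) The occupancies of $\pi_{i,\xi}$ and $\rho_{i,\chi}$ are affine in $\xi$ and $\chi$, and for every $\chi$,
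$$\mathbb E_i\,d^{\pi_{i,\beta\chi}}=\alpha\,\mathbb E_i\,d^{\rho_{i,\chi}}+(1-\alpha)u.$$

(c) There are numbers $m_y\ge0$ with $\mathbb E_i\,d^{\rho_{i,\chi}}(y)=m_y\chi_y$ for all $y\in Y$ and all $\chi$.

The *mass* of the scheme is $m=\sum_ym_y$. The scheme *allows roll-ins* if (b) also holds for episodes started at any given state, with $u$ the random policy's occupancy from that state.

**Lemma C.3.** *Suppose a hiding scheme has mass $m>0$, and $T\beta^2\Pr[y\in S_i]\le2$ for all $y\in Y$. Let $\eta=\min\{\tau/2,m/360\}$ and*
$$N\ge cH^2\big(T\log(2T)+E\big)/\eta^2,$$
*where $c$ is an absolute constant. Then every booster for $\mathcal M^N$ with $T$ calls and $E$ probes has an instance on which its error is at least $m/20$ with probability at least $0.9$. If the scheme allows roll-ins, the booster may also make roll-in calls.*

*Proof.* We draw a random instance and prove the bound for every fixed choice of the booster's coins. Averaging then gives a fixed instance.

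**The instance.** Do the following independently in each copy.

- Draw independent bits $\omega_y$, for $y\in Y$, each equal to $1$ with probability $1/3$. Set $r(y)=\omega_y$ on $Y$ and $r=1/2$ elsewhere.
- Draw independent indices $i_1,\dots,i_T,i_*$.
- For $t=1,\dots,T$, set $\zeta_t(y)=0$ for $y\notin S_{i_t}$. For $y\in S_{i_t}$, draw $\zeta_t(y)\in\{\pm1\}$ independently with mean $\beta\chi_{t-1}(y)$.

Here $\chi_t(y)=\omega_y\psi_t(y)$, and $\psi_t(y)$ is the function of Lemma C.1 with $p=\Pr[y\in S_i]$, evaluated at $\zeta_1(y),\dots,\zeta_t(y)$.

Let $\pi_t$ play $\pi_{i_t,\zeta_t}$ in each copy, let $\pi_*$ play $\rho_{i_*,\chi_T}$, and let $\pi_0=\pi_{\mathsf{Rand}}$. Take $\Pi=\{\pi_0,\dots,\pi_T,\pi_*\}$. The weak learner returns the first policy in this list that satisfies (2). The best policy in the list always does, so this is a valid weak learner.

**Call $t$ is answered from $\pi_0,\dots,\pi_t$.** Let $\mathcal F_t$ be generated by the bits $\omega$ and by $(i_s,\zeta_s)_{s\le t}$ in all copies. By Lemma C.1, $\chi_t$ is a martingale for this filtration. By (a) and (b), in every copy and for every $s\ge t$,
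$$\mathbb E[d^{\pi_s}\mid\mathcal F_{t-1}]=\mathbb E_i\,d^{\pi_{i,\beta\chi_{t-1}}}=\alpha\,\mathbb E[d^{\pi_*}\mid\mathcal F_{t-1}]+(1-\alpha)u.\tag{5}$$

Fix an $\mathcal F_{t-1}$-measurable table $f$. Write $a(\pi)=V_f^\pi-V_f^{\pi_0}$ and $\lambda=\mathbb E[a(\pi_*)\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, the value of each policy in $\Pi$ is an average of $N$ independent terms in $[0,H]$. By (5) and Hoeffding's inequality, each of the bounds
$$|a(\pi_*)-\lambda|\le\tau/2,\qquad|a(\pi_s)-\alpha\lambda|\le\tau/2\quad(t\le s\le T)\tag{6}$$
fails with probability at most $q=2\exp(-2N\eta^2/H^2)$.

Assume (6), and let $a^\dagger=\max_{0\le s\le t}a(\pi_s)$. Then $a^\dagger\ge\max\{0,\alpha\lambda-\tau/2\}$. It follows that $a(\pi_s)\le a^\dagger+\tau$ for all $s\le T$, and that $\alpha a(\pi_*)\le a^\dagger+\tau$. Hence $a^\dagger\ge\alpha\max_{\pi\in\Pi}a(\pi)-\tau$, so the learner answers with one of $\pi_0,\dots,\pi_t$.

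If the scheme allows roll-ins, the same argument applies to any $\mathcal F_{t-1}$-measurable roll-in. Its start distribution puts mass $1/N$ on each copy, and (5) holds from every start state.

**Adaptivity.** A *script* lists indices $j_t\in\{0,\dots,t\}$ for $t\le T$, together with $E$ values in $\{0,\frac12,1\}$. There are at most $(T+1)^T3^E$ scripts. To run the booster on a script, answer call $t$ with $\pi_{j_t}$ and answer the probes with the listed values. Define the booster's behavior arbitrarily on impossible histories.

For a fixed script, the table $F(r)$ and the roll-in of call $t$ are $\mathcal F_{t-1}$-measurable. Suppose (6) holds for every script and every $t$. By induction over the booster's operations, the real run then follows some script.

**The booster's value.** For a fixed script, the output $\hat\pi$ depends only on the data $\mathcal G=(i_t,\zeta_t)_{t\le T}$ of all copies. Given $\mathcal G$, the bits are independent. The likelihood ratio in favor of $\omega_y=1$ is
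$$\prod_t\big(1+\beta\psi_{t-1}(y)\zeta_t(y)\big)\le2.$$
The prior odds are $1/2$, so $\mathbb E[\omega_y\mid\mathcal G]\le1/2$. Therefore $\mathbb E[V_r^{\hat\pi}\mid\mathcal G]\le H/2$, and $V_r^{\hat\pi}\le H/2+\eta$ except with probability $q$.

**The comparator's value.** By Lemma C.1, $\mathbb E[\psi_T(y)\mid\omega_y=1]=1/3$. By (c),
$$\mathbb E V_r^{\pi_*}=\frac H2+\sum_ym_y\,\mathbb E\Big[\chi_T(y)\Big(\omega_y-\frac12\Big)\Big]=\frac H2+\frac m{18}.$$
So $V_r^{\pi_*}\ge H/2+m/18-\eta$ except with probability $q$.

All these failure events together have probability at most $(T+1)^T3^E(T^2+T+2)q$, which is at most $0.1$ for the stated $N$. Outside them, the error is at least $m/18-2\eta\ge m/20$. $\square$

## D Proof from Section 3.1

### D.1 Upper bound in Theorem 3.2

Let $R$ and $\mu$ satisfy (3) with parameters $C$ and $\delta$. On $\mathcal M^N$ we use their copies. Fix $\pi^*\in\Pi$, and let $\bar e=\frac1T\sum_te_t$. By (2) and $b_t\ge0$,
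$$\langle r+b_t,e_t\rangle\ \ge\ \langle r+b_t,d^{\pi^*}\rangle-\frac{(H+1)\tau}\alpha\ \ge\ V_r^{\pi^*}-\frac{2H\tau}\alpha.\tag{7}$$

Apply Lemma G.1 at each $z\in R$, with comparator $H\cdot\mathbb 1\{\bar e(z)<0\}$. This gives
$$\frac1T\sum_t\langle b_t,e_t\rangle\ \le\ -H\,\bar e_-(R)+\frac{\sqrt2H}T\sum_{z\in R}\sqrt{\sum_te_t(z)^2}.\tag{8}$$
We have $|e_t|\le(d^{\pi_t}+u)/\alpha$ and $u(Z)=H$. By Lemma G.2 and $C\ge1$, the last sum is at most $(H/\alpha)(2\sqrt{CT}+\delta T)$.

Outside $R$, the bound $\bar e\ge-u/\alpha$ gives $\bar e_-(Z\setminus R)\le H\delta/\alpha$. Averaging (7) over $t$ and using (8), we obtain
$$\langle r,\bar e\rangle-H\,\bar e_-(Z)\ \ge\ V_r^{\pi^*}-\frac{3H^2}\alpha\Big(\sqrt{\frac CT}+\delta\Big)-\frac{2H\tau}\alpha.$$

The vector $\bar e$ is an affine combination of occupancies, so it satisfies (1). By Lemma G.3, $V_r^{\hat\pi}$ is at least the left side. Take $\delta=\delta_2$ and $T=\lceil C_{\delta_2}/\delta_2^2\rceil$. Each of the three error terms is then at most $\varepsilon/3$. $\square$

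### D.2 Lower bound in Theorem 3.2

Write $\delta=\delta_1$, and fix an integer $T$ with $1\le T<C_\delta$. If there is none, the claim is trivial. We construct a hiding scheme with $\beta=1$.

**A distribution over policies.** At some layer $h$, condition (3) with $C=T$ fails for every $R_h$ and $\mu_h$. In particular, it fails when $\mu_h$ is the restriction of $u$ to $Z_h$. For a deterministic policy $\pi$, define a vector on $Z_h$ by
$$v^\pi(z)=d^\pi(z)\,\mathbb 1\{d^\pi(z)>Tu(z)\}.$$

Take any $\phi\in[0,1]^{Z_h}$, and let $R_h=\{\phi\ge1/2\}$. Either $u(Z_h\setminus R_h)>\delta$, or some policy has $\sum_{R_h}(d^\pi-Tu)_+>\delta$. In the second case the policy can be taken deterministic, by convexity, and then $v^\pi(R_h)>\delta$. In both cases,
$$\max_\pi\sum_{z\in Z_h}\big[(1-\phi(z))u(z)+\phi(z)v^\pi(z)\big]\ \ge\ \delta/2.$$

By the minimax theorem, a single distribution over deterministic policies achieves this bound in expectation for every $\phi$. Let $\bar v=\mathbb E_\pi v^\pi$ under that distribution. Minimizing over $\phi$ coordinate by coordinate shows that
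$$\nu=\min\{u,\bar v\}\quad\text{satisfies}\quad\nu(Z_h)\ge\delta/2.$$

**The index.** Let $a^\circ$ be an action with the least total $\nu$-mass. Put $Y=\{(x,a)\in Z_h:a\ne a^\circ\}$, so that $\nu(Y)\ge\delta/4$.

To draw $i=(\pi,S_i)$, first draw $\pi$ from the distribution above. Then put each $y\in Y$ with $v^\pi(y)>0$ into $S_i$ independently, with probability $\nu(y)/\bar v(y)$. Let $w_i(y)=d^\pi(y)\mathbb 1\{y\in S_i\}$. Then
$$\mathbb E_iw_i(y)=\nu(y)\le u(y).$$
Whenever $y\in S_i$, we have $w_i(y)>Tu(y)>0$. Hence $\Pr[y\in S_i]\le1/T$.

**The policies.** Let $\pi^\circ$ follow $\pi$ before layer $h$, play $a^\circ$ at layer $h$, and play uniformly afterwards. For $y=(x,a)\in Y$, let $D_y$ be the occupancy of an episode that starts at $(x,a)$ and continues uniformly, minus that of one that starts at $(x,a^\circ)$ and continues uniformly.

Adding a multiple of $D_y$ moves mass between two actions at $x$. So if $d$ is the occupancy of a policy that is uniform after layer $h$, then $d+\sum_yt_yD_y$ lies in $\mathcal K$ whenever its entries in layer $h$ are nonnegative. Define the policies of the scheme through their occupancies:
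$$d^{\rho_{i,\chi}}=d^{\pi^\circ}+\frac{1-\alpha}2\sum_y\chi_yw_i(y)D_y,$$
$$d^{\pi_{i,\xi}}=\alpha\Big[d^{\pi^\circ}+\frac{1-\alpha}2\sum_y(1+\xi_y)w_i(y)D_y\Big]+(1-\alpha)\Big[u-\frac\alpha2\sum_y\nu(y)D_y\Big].$$

The first vector and the first bracket move between $0$ and $d^\pi(x,a)$ mass from $(x,a^\circ)$ to each $(x,a)$. Since $\pi^\circ$ has mass $\sum_ad^\pi(x,a)$ at $(x,a^\circ)$, both lie in $\mathcal K$. The second bracket lies in $\mathcal K$ because $\nu\le u$. By convexity, both policies are well defined.

**Conclusion.** Property (a) and affinity are immediate. Now set $\xi=\chi$ and average over $i$. The constant part of $1+\xi_y$ contributes $\frac{\alpha(1-\alpha)}2\sum_y\nu(y)D_y$, which cancels the sum in the second bracket. What remains is the identity in (b).

Property (c) holds with $m_y=(1-\alpha)\nu(y)/2$, so $m\ge(1-\alpha)\delta/8$. By Lemma C.3, for every $E$ and large $N$, every booster with $T$ calls has an instance on which its error is at least
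$$(1-\alpha)\delta/160>\varepsilon$$
with probability at least $0.9$. Thus $T^*\ge C_{\delta_1}$. $\square$

## E Proof from Section 3.2

*Proof of Theorem 3.3(a).* Start with $b_1=0$. In round $t$, call the learner on $(r+b_t)/2$, and define $e_t$ as in Algorithm 1. Using the known dynamics, compute
$$q_t\in\operatorname*{argmin}_{d\in\mathcal K}\langle b_t,d\rangle.$$
Update each $b_t(z)\in[0,1]$ as in Lemma G.1, with $B=1$ and $g_t=e_t-q_t$. Output the policy with occupancy $\frac1T\sum_tq_t$.

Fix $\pi^*\in\Pi$. By (2) and the choice of $q_t$,
$$\langle r+b_t,e_t\rangle\ \ge\ V_r^{\pi^*}+\langle b_t,q_t\rangle-2\tau/\alpha.$$
Both $e_t$ and $q_t$ have total mass $H$, so $\langle\mathbf 1,g_t\rangle=0$. Therefore
$$V_r^{\pi^*}-\langle r,q_t\rangle\ \le\ \langle b_t-(\mathbf 1-r),g_t\rangle+2\tau/\alpha.$$

Sum over $t$ and apply Lemma G.1 with comparator $1-r(z)$ at each $z$. Then apply Lemma G.2, with $\delta=0$ and $R=Z$, to each of the three sequences $d^{\pi_t}$, $u$ and $q_t$. The sum of the inner products is at most
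$$\sqrt2\Big(\frac1\alpha+\frac{1-\alpha}\alpha+1\Big)H\sqrt{CT}\ \le\ \frac{3H\sqrt{CT}}\alpha.$$
Dividing by $T$ proves the bound. $\square$

*Proof of Theorem 3.3(b).* Let $K=C/2=2^k$. The first $k$ actions choose a leaf of a binary tree. During the remaining $H-k\ge H/2$ layers, the agent stays at that leaf whichever action it plays. The largest layers contain $2K$ pairs, each reachable with probability one. Hence $C_0=C$.

Let $Y$ consist of the pairs at leaves with action $1$. Let $i$ be a uniform leaf, and let $S_i$ be the pairs of $Y$ at that leaf. Take $\beta=\min\{\alpha,\sqrt{C/T}\}$. Then $T\beta^2\Pr[y\in S_i]\le2$.

For $q\in[0,1]^Y$, define a policy $\sigma_{i,q}$ as follows.

- At each ancestor of leaf $i$, it moves toward $i$.
- At the state of each $y\in S_i$, it plays action $1$ with probability $q_y$.
- Everywhere else, it is uniform.

From any start state, the occupancy of $\sigma_{i,q}$ is affine in $q$. At $q\equiv1/2$, its average over $i$ equals the random policy's occupancy. To see this, first condition on $i$ not lying at or below the start state, in which case the policy acts uniformly. Otherwise, $i$ is uniform among the leaves reachable from the start, as it is under random play.

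Define
$$\pi_{i,\xi}=\sigma_{i,\,(1-\alpha)(1+\xi)/2},\qquad\rho_{i,\chi}=\sigma_{i,\,(1-\alpha)\beta\chi/(2\alpha)}.$$
Both parameters lie in $[0,1]^Y$, since $\beta\le\alpha$. Property (a) is clear. The identity
$$\frac{(1-\alpha)(1+\beta\chi)}2=\alpha\cdot\frac{(1-\alpha)\beta\chi}{2\alpha}+(1-\alpha)\cdot\frac12$$
gives (b) from every start state. Property (c) holds with $m_y=(1-\alpha)\beta/(2\alpha K)$. This is therefore a hiding scheme that allows roll-ins, with mass
$$m=(H-k)\frac{(1-\alpha)\beta}{2\alpha}\ \ge\ \frac{(1-\alpha)H}4\min\Big\{1,\frac1\alpha\sqrt{\frac CT}\Big\}.$$
Lemma C.3 completes the proof. $\square$

## F Proof from Section 3.3

*Proof of Theorem 3.4.* As before, we fix the booster's coins and draw a random instance. Call the $K=2^H$ pairs of the last layer *arms*. Define $n$ by $n+1=\lceil\sqrt{40TK}\rceil$, which is at most $K$.

**The instance.** In each copy, draw $n$ *decoys* $y_1,\dots,y_n$ and a *prize* $\theta$, all independently and uniformly among the arms. The reward is $1$ at the prize, $\alpha$ at the other decoy arms, and $0$ elsewhere. We let a probe reveal its whole copy, which only helps the booster.

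Consider a call $(g,w)$ and one copy. Let $G(y)$ be the sum of $g$ along the path ending in arm $y$, and define the score
$$s(y)=G(y)+\alpha w(y)\mathbb 1\{y\text{ is a decoy}\}.$$
This is the value of that path under $f$, except at $\theta$, where the two differ by at most $1$. Let $\hat y$ be the first maximizer of $s$ in a fixed order.

The *decoy answer* follows the path to $\hat y$ in every copy and is uniform off that path. The weak learner gives the decoy answer if it satisfies (2), and an optimal policy for $f$ otherwise. We analyze the run in which every call receives the decoy answer. If all these answers satisfy (2), this is the real run.

**Few arms would have won as decoys.** For a copy $c$, let $B_c$ be the set of arms $y$ with $G(y)+\alpha w(y)>s(\hat y)$ at some call made before $c$ is probed. We claim that
$$\mathbb E|B_c|/K\le2T/(n+1).\tag{9}$$

Draw another independent uniform arm $y_{n+1}$. Compare the run with one in which $y_{n+1}$ is added to the decoys of copy $c$, and stop both runs when $c$ is probed. Only the score of $y_{n+1}$ changes, so the runs agree until one of them answers with $y_{n+1}$ in copy $c$. If $y_{n+1}\in B_c$, then it differs from $y_1,\dots,y_n$, and one of the two runs must answer with it.

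The first run does so with probability at most $T/K$, by independence. In the second run, at most $T$ of the $n+1$ decoy entries are both unrepeated and used as an answer. By symmetry, the last entry is among them with probability at most $T/(n+1)$. This proves (9). By Markov's inequality, with probability at least $0.95$,
$$\frac1N\sum_c\frac{|B_c|}K\le\frac{40T}{n+1}.\tag{10}$$

**The decoy answers are valid.** Fix a call. Condition on all decoys and on everything the booster has seen so far. The prizes in unprobed copies are still independent and uniform, because decoy answers do not depend on them.

In an unprobed copy $c$, let $X$ consist of the decoys, the arm $\hat y$, and the arms with $G(y)+\alpha w(y)>s(\hat y)$ at this call. Then $|X|\le|B_c|+n+1$. Write $\mathrm{OPT}$, $\mathrm{RAND}$ and $\mathrm{ANS}$ for the values under $f$, in this copy, of the optimal policy, the random policy and the decoy answer.

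Suppose $\theta\notin X$. Then $\mathrm{ANS}=s(\hat y)$ and $\mathrm{OPT}\le\max\{s(\hat y),G(\theta)+w(\theta)\}$. Moreover, both $s(\theta)=G(\theta)$ and $G(\theta)+\alpha w(\theta)$ are at most $s(\hat y)$. Hence
$$\alpha\,\mathrm{OPT}+(1-\alpha)s(\theta)\le\mathrm{ANS}.$$
If $\theta\in X$, the same inequality holds with $2$ added to the right side. Also, $\mathrm{RAND}$ exceeds the mean of $s(\theta)$ by at most $1/K$. So the conditional expectation of the deficit
$$\alpha\,\mathrm{OPT}+(1-\alpha)\mathrm{RAND}-\mathrm{ANS}$$
is at most $(2|X|+1)/K$.

Deficits lie in $[-H,H]$, and at most $E$ copies are probed. Apply Hoeffding's inequality at each of the $T$ calls. With probability $0.95-o(1)$ as $N\to\infty$, (10) holds and the average deficit at every call is at most
$$\frac{80T}{n+1}+\frac{2(n+1)+1}K+o(1)\ \le\ 29\sqrt{T/K}+o(1)\ \le\ 0.92\,\tau+o(1).$$
For large $N$, every decoy answer then satisfies (2).

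**The output.** At the end of the run, the prizes in unprobed copies are still independent and uniform. By Hoeffding's inequality, with probability $1-o(1)$ the output reaches a prize with probability at most $1/K+o(1)$. Its value is then at most $\alpha+1/K+o(1)\le\alpha+\tau$. All the $o(1)$ terms are uniform over boosters, and the optimal value is $1$. $\square$

## G Supporting lemmas

**Lemma G.1** (Adaptive gradient descent; see [8])**.** *Let $b_1=0$ and $b_{t+1}=\mathrm{clip}_{[0,B]}(b_t-\eta_tg_t)$, where $\eta_t=B/\sqrt{2S_t}$ and $S_t=\sum_{s\le t}g_s^2$. No step is taken while $S_t=0$. For every real sequence $(g_t)$ and every $b\in[0,B]$,*
$$\sum_{t\le T}(b_t-b)g_t\le B\sqrt{2S_T}.$$

*Proof.* Discard the rounds with $S_t=0$. Clipping does not increase the distance to $b$, so
$$(b_t-b)g_t\le\frac{(b_t-b)^2-(b_{t+1}-b)^2}{2\eta_t}+\frac{\eta_tg_t^2}2.$$
Since $\eta_t$ is nonincreasing, the first terms sum to at most $B^2/(2\eta_T)=B\sqrt{S_T/2}$. Since $\sum_tg_t^2/\sqrt{S_t}\le2\sqrt{S_T}$, the second terms obey the same bound. $\square$

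**Lemma G.2.** *If $R$ and $\mu$ satisfy (3), then for all $d_1,\dots,d_T\in\mathcal K$,*
$$\sum_{z\in R}\sqrt{\sum_td_t(z)^2}\ \le\ H\big(\sqrt{CT}+\delta T\big).$$

*Proof.* In layer $h$, write $d_t=\min\{d_t,C\mu_h\}+(d_t-C\mu_h)_+$. By the triangle inequality,
$$\sqrt{\sum_td_t(z)^2}\ \le\ \sqrt{C\mu_h(z)\sum_td_t(z)}+\sum_t\big(d_t(z)-C\mu_h(z)\big)_+.$$
Summed over $R_h$, the first term is at most $\sqrt{CT}$ by Cauchy–Schwarz, and the second is at most $\delta T$. Summing over the layers proves the bound. $\square$

**Lemma G.3** (Rounding a signed flow; compare [1])**.** *Let $e\in\mathbb R^Z$ satisfy (1), and let $\hat\pi(a\mid x)\propto e_+(x,a)$. For every $r\in[0,1]^Z$,*
$$V_r^{\hat\pi}\ \ge\ \langle r,e\rangle-H\,e_-(Z).$$

*Proof.* Let $V$ be the state value function of $\hat\pi$, equal to zero after the last layer. Define
$$A(x,a)=r(x,a)+\sum_{x'}P(x'\mid x,a)V(x')-V(x),$$
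so that $|A|\le H$. By (1), the value terms telescope, giving $\langle A,e\rangle=\langle r,e\rangle-V_r^{\hat\pi}$.

At each state, $A$ has mean zero under $\hat\pi$, so $\langle A,e_+\rangle=0$. Therefore $\langle r,e\rangle-V_r^{\hat\pi}=-\langle A,e_-\rangle\le H\,e_-(Z)$. $\square$
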